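# Coordinate Descent with Coupled Constraints: A Proof by the Ratio Test

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a model has too many parameters to update all at once, it is natural to update a few at a time. This is well understood when the feasible set is a product of sets, one for each block of coordinates [Nes12]. Coupled constraints, such as those of the probability simplex, are harder, because the room available to one block depends on where the other blocks are.

Sinha [Sin15] studied a projected gradient method that moves $k$ coordinates per iteration. His main result is that it converges over every compact polyhedron on which such moves suffice to minimize linear functions. Most of the work goes into showing that the value of each block subproblem is continuous in the current point, which he does by passing to the dual and uniformly bounding a choice of optimal multipliers. One could instead quote the continuity of polyhedral set-valued maps [Wet85] together with the maximum theorem [Ber63], but this moves the work into the cited results.

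The closest convergence analyses are those of Lucidi, Palagi, Risi and Sciandrone [LPRS07] and Cristofari [Cri19], which treat one linear equation with bounds on the variables. From this literature we take the standard observation that, when steps vanish, all iterates in a sweep have the same limit. The largest feasible step also appears in [Cri19], where it is bounded below case by case. Tseng and Yun [TY09] allow general linear constraints, but use the gradient to select blocks.

We prove Sinha's result using the ratio test from the simplex method. Truncating each candidate step by this test removes the coupled constraints from the subproblem. Its value is then an infimum of continuous functions, so it is upper semicontinuous, and convergence requires nothing more. This identity, equation (5), replaces the whole duality argument and needs no multipliers, active sets or set-valued maps. The complete proof consists of Propositions 2.4 and 3.1 and relies on none of the works cited above.

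## 2 Problem Statement and Approach

Let $X\subset\mathbb R^n$ be nonempty, compact and convex. Let $f$ be convex and differentiable, with $L$-Lipschitz gradient on $X$ for some $L>0$. We seek

$$f^\star:=\min_{y\in X}f(y).\tag{1}$$

### 2.1 The Iteration

A *block* is a set $s$ of at most $k$ coordinates, and $V_s$ is the subspace of vectors supported on $s$. Let $S$ be the set of blocks of size exactly $k$. For $y\in X$, define

$$q_y(d):=\nabla f(y)^Td+\frac L2\|d\|^2,\qquad h_s(y):=\min\{q_y(d): d\in V_s,\ y+d\in X\}.\tag{2}$$

Starting from $y^0\in X$, the method of [Sin15] draws a block $s^i$ and sets

$$y^{i+1}=y^i+d^i,\qquad\text{where } d^i \text{ attains the minimum defining } h_{s^i}(y^i).\tag{3}$$

Integrating the Lipschitz bound along a segment gives $f(y+d)\le f(y)+q_y(d)$ whenever $y$ and $y+d$ lie in $X$.

### 2.2 Proof of Convergence

We need one assumption on $k$, one on the sampling, and one on the subproblems.

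**Assumption 2.1** *For every $v\in\mathbb R^n$ and every $y\in X$ that does not minimize $v^Tx$ over $X$, there are $s\in S$ and $d\in V_s$ with $y+d\in X$ and $v^Td<0$.*

Assumption 2.1 of [Sin15] asks for an entire descending path of such moves from $y$ to a minimizer. We use only its first move.

**Assumption 2.2** *For some $T$, infinitely many of the windows $\{i,\dots,i+T-1\}$ are complete, meaning that every $s\in S$ is drawn during the window.*

The sampling assumption in [Sin15] is informal and is illustrated by two schemes, cyclic and random. Both satisfy Assumption 2.2 with $T=|S|$. For cyclic sampling, every window is complete. For random sampling, suppose that each $s\in S$ has probability at least $p>0$ at each draw, given the past. Any $m$ disjoint windows are then all incomplete with probability at most $(1-p^T)^m$, so almost surely there are infinitely many complete windows. Our conclusions hold almost surely in this case. Section 4 shows that convergence can fail under the looser reading that each block merely recurs.

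**Assumption 2.3** *For each $s\in S$, the function $h_s$ is upper semicontinuous on $X$. That is, $h_s(y)\ge\limsup_t h_s(y_t)$ whenever $y_t\to y$ in $X$.*

This is weaker than the continuity required by Assumption 2.4 of [Sin15]. We can now prove the general convergence statement, which corresponds to Proposition 2.5 there.

**Proposition 2.4** *Under Assumptions 2.1–2.3, the values $f(y^i)$ decrease to $f^\star$. Thus, for every $\epsilon>0$, all but finitely many iterates satisfy $f(y^i)<f^\star+\epsilon$.*

**Proof** The half step $d^i/2$ is feasible, so

$$q_{y^i}(d^i)\le q_{y^i}(d^i/2)=\tfrac12q_{y^i}(d^i)-\tfrac L8\|d^i\|^2 .$$

It follows that

$$f(y^{i+1})-f(y^i)\ \le\ h_{s^i}(y^i)\ \le\ -\tfrac L4\|d^i\|^2.\tag{4}$$

The values $f(y^i)$ are nonincreasing and bounded below, so (4) gives $h_{s^i}(y^i)\to0$ and $d^i\to0$.

By compactness, we can choose a sequence of complete windows, with starting times tending to infinity, whose first iterates converge to some $y\in X$. Since $d^i\to0$ and $T$ is fixed, all iterates in these windows converge to $y$. Each $s\in S$ is drawn in each window, and $h_s(y^i)\to0$ along those draws. Assumption 2.3 therefore gives $h_s(y)\ge0$ for every $s\in S$.

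Suppose that $f(y)>f^\star$. By convexity, $y$ does not minimize $\nabla f(y)^Tx$ over $X$. Assumption 2.1 then supplies $s\in S$ and a feasible step $d\in V_s$ with $\nabla f(y)^Td<0$. For small $t>0$ we get $h_s(y)\le q_y(td)<0$, a contradiction. Hence $f(y)=f^\star$, and the monotone sequence $f(y^i)$ has this limit. ∎

The proof also covers the greedy rule, in which $s^i$ minimizes $h_s(y^i)$ over $S$. There $h_s(y^i)\ge h_{s^i}(y^i)\to0$ for every $s$, so any cluster point serves as $y$ and no windows are needed.

## 3 The Assumptions for Specific Constraint Sets

### 3.1 Assumption 2.3 for Polyhedra

Let $X=\{x: a_j^Tx\le b_j,\ j=1,\dots,m\}$ be compact, with each equation written as two inequalities.

**Proposition 3.1** *Assumption 2.3 holds for $X$. Consequently, on any compact polyhedron, Assumptions 2.1 and 2.2 imply that $f(y^i)$ decreases to $f^\star$.*

**Proof** For $y\in X$ and $d\in\mathbb R^n$, the largest $t\in[0,1]$ with $y+td\in X$ is given by the ratio test:

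$$\tau_d(y)=\min\left(\{1\}\cup\left\{\frac{b_j-a_j^Ty}{a_j^Td}\ :\ a_j^Td>0\right\}\right).$$

For fixed $d$, this is a minimum of finitely many affine functions of $y$, so it is continuous. The step $\tau_d(y)d$ is always feasible, and it equals $d$ when $d$ is feasible. Therefore

$$h_s(y)=\inf_{d\in V_s}\ q_y\big(\tau_d(y)\,d\big).\tag{5}$$

The index set $V_s$ does not depend on $y$. Thus $h_s$ is an infimum of continuous functions, and so is upper semicontinuous. Now apply Proposition 2.4. ∎

This completes the proof of the main result. Equation (5) has two further consequences.

*Continuity.* Lower semicontinuity of $h_s$ follows from compactness alone. Given $y_t\to y$, let $d_t$ attain $h_s(y_t)$. Pass to a subsequence along which $h_s(y_t)$ tends to its lower limit and $d_t\to d$. Then $d\in V_s$ and $y+d\in X$, so this lower limit is $q_y(d)\ge h_s(y)$. Both this argument and (5) work with any subspace in place of $V_s$, so we also recover all of Proposition 3.1 of [Sin15].

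*Intersections.* We used polyhedrality only to see that $\tau_d$ is continuous. The same holds for a strictly convex body, such as an $\ell_p$ ball with $1<p<\infty$. Indeed, $\tau_d$ is upper semicontinuous because the body is closed. If $d\ne0$ and $0<t<\tau_d(y)$, then $y+td$ is an interior point, so $\tau_d\ge t$ near $y$, which gives lower semicontinuity. For a finite intersection, $\tau_d$ is the minimum of the functions belonging to the individual sets. Assumption 2.3 therefore holds for every compact intersection of finitely many half-spaces and strictly convex bodies. These are examples of the *locally nonconical* sets studied by Akemann, Shell and Weaver, who characterize that class by continuity of the endpoints of parallel chords [ASW01, Proposition 2].

### 3.2 Assumption 2.1 for the Probability Simplex

Let $\Delta_n=\{x\in\mathbb R^n:x\ge0,\ \mathbf 1^Tx=1\}$, with $n\ge2$. The usual pairwise exchange verifies Assumption 2.1.

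**Proposition 3.2** *For $X=\Delta_n$, Assumption 2.1 holds with $k=2$.*

**Proof** Let $v_l$ be a smallest entry of $v$. If $y$ does not minimize $v^Tx$, then some $j$ has $y_j>0$ and $v_j>v_l$. The step $d=y_j(e_l-e_j)$ is feasible, and $v^Td<0$. ∎

Taking this step for each such $j$ reaches a minimizer in at most $n-1$ moves, which also gives the full path required in [Sin15].

## 4 An Example on Sampling

The convergence argument in [Sin15] bounds the decrease offered by the best block, which need not be the block that is drawn. Complete windows bridge this gap. The following example, which is not needed for the proof above, shows that recurrence alone cannot do so.

**Proposition 4.1** *There is an instance of (1) on a compact polyhedron, satisfying Assumption 2.1 with $k=2$, in which every pair is drawn infinitely often and yet $f(y^i)\ge f^\star+1$ for all $i$.*

**Proof** Take $X=\Delta_3\times[0,1]^2$, with coordinates $(x_1,x_2,x_3,u,w)$, and

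$$f=-x_3+\frac{u^2}{1+x_1}+\frac{w^2}{1+x_2}.$$

The quadratic-over-linear terms are convex and smooth on a neighborhood of $X$, and $f^\star=-1$. Fix a Lipschitz constant $L>2$ for $\nabla f$ on $X$. Assumption 2.1 holds because a linear function can be minimized separately over the three factors of $X$.

We use two facts about the update (3). First, a pair containing $u$ or $w$ leaves $x$ fixed. It multiplies each of $u,w$ that it contains by a factor in $[1-2/L,\,1-1/L]\subset(0,1)$.

Second, if $u>2w$, then

$$\frac{\partial f}{\partial x_2}-\frac{\partial f}{\partial x_1}\ \ge\ \gamma:=\frac{u^2}4-w^2>0 .$$

The pair $\{x_1,x_2\}$ then transfers at least $\min\{x_2,\gamma/(2L)\}$ from $x_2$ to $x_1$, so finitely many consecutive draws of it empty $x_2$. Symmetrically, they empty $x_1$ if $w>2u$.

Start at $(1,0,0,1,1)$ and repeat the following round.

1. Draw $\{w,x_3\}$ until $u>2w$. Draw $\{x_1,x_2\}$ until $x_2=0$. Then draw $\{x_2,x_3\}$.
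2. Draw $\{u,x_3\}$ until $w>2u$. Draw $\{x_1,x_2\}$ until $x_1=0$. Then draw $\{x_1,x_3\}$.
3. Draw each of the seven pairs containing $u$ or $w$.

Since $u$ and $w$ stay positive, each round is finite, and it contains all ten pairs. Only $\{x_1,x_3\}$ and $\{x_2,x_3\}$ could change $x_3$, and each is drawn only when both of its coordinates are zero. Hence $x_3=0$ and $f\ge0$ throughout. ∎

Other oscillating examples for smooth convex objectives are given by Bolte and Pauwels [BP20].

## 5 Conclusion

Convergence of $k$-coordinate descent over a polyhedron follows from the decrease estimate (4) and the ratio-test identity (5). The same proof handles cyclic, random and greedy selection, and it extends to intersections with strictly convex bodies whenever Assumption 2.1 holds. Like the original result, it is qualitative and gives no rate of convergence.
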